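# TIME-DEPENDENT SCORE SCALING APPROACHES THE OPTIMAL PERCEPTION–DISTORTION CURVE FOR GENERIC CENTERED GAUSSIAN MIXTURES IN DIMENSION THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score scaling trades distortion against perception by multiplying the score in the probability-flow ordinary differential equation (ODE). No constant multiplier recovers the posterior mean of a nontrivial finite Gaussian mixture. We let the multiplier depend on the noise level and leave the rest of the ODE unchanged. For almost every mixture of $K\ge2$ zero-mean Gaussians in dimension $d\ge3$, at every observation noise level, the resulting endpoints approximate every odd measurable map in probability. When outputs are clipped to a large ball, their infimal distortion equals that of the best estimator at every positive Wasserstein perception level. More generally, this holds for centrally symmetric finite-variance sources in $d\ge3$ that satisfy a unimodality condition and an explicit condition on the Hessian at the mode. The schedules use exact scores and may change sign, and we give no bound on their size. We also prove two impossibility results. No integrable schedule approaches the posterior mean of a scalar two-component mixture with a common variance. For a centered mixture in $\mathbb R^4$, even schedules that depend on the observation fail.

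## 1 INTRODUCTION

A reconstruction generally cannot both minimize mean-squared error (MSE) and have the law of the source (Blau & Michaeli, 2018). For Wasserstein perception, Freirich et al. (2021) determined the optimal perception–distortion (PD) curve. Its estimators involve an optimal transport map, which a pretrained diffusion model does not supply.

Wang et al. (2026) proposed to traverse this curve by scaling the score in the probability-flow ODE. They proved optimality for Gaussian sources, using one multiplier per principal direction. Anonymous (2027) then showed that a constant multiplier misses even the minimum-MSE end of the curve for every nontrivial finite Gaussian mixture model (GMM). This leaves open whether the failure comes from scaling the score or from holding the multiplier constant.

We study the same ODE with a scalar schedule $\lambda(t)$. One function of one variable must then produce a prescribed map on $\mathbb R^d$. The same schedule serves all observations, and the noise level only decreases. We show that this can suffice. The mechanism is the rotation of the principal axes of the noisy density at its mode as the noise level changes. Our contributions are:

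- For symmetric sources in $d\ge3$ satisfying conditions (U) and (R) below, we prove that the limits in probability of scheduled endpoints are exactly the odd maps. With output clipping, they approach the entire optimal PD curve (Theorem 1).
- We verify both conditions for almost every centered GMM with at least two components (Section 3.2). We also transfer the result to deterministic denoising diffusion implicit model (DDIM) sampling on fine grids (Section 3.3).
- We give mixtures for which the lower bound of Anonymous (2027) extends to all integrable schedules, with no restriction on sign or size (Section 4).

## 2 Related work

### 2.1 Diffusion and the posterior mean

Let $X\in\mathbb R^d$ have finite second moment, and let $\varepsilon\sim\mathcal N(0,I_d)$ be independent of $X$. Write $p_t$ for the density of $X+\sqrt t\,\varepsilon$ and $s_t=\nabla\log p_t$. We observe $Y=X+\sqrt\tau\,\varepsilon$ with $\tau>0$. Tweedie's identity (Efron, 2011) gives
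$$m(y):=\mathbb E[X\mid Y=y]=y+\tau s_\tau(y).$$
Put $\mathrm{MMSE}=\mathbb E\|X-m(Y)\|^2$. Every square-integrable estimator satisfies
$$\mathbb E\|X-F(Y)\|^2=\mathrm{MMSE}+\mathbb E\|F(Y)-m(Y)\|^2.\tag{1}$$

### 2.2 Score scaling and the PD curve

For a schedule $\lambda\in L^1(0,\tau)$, define the endpoint $T_\lambda$ by
$$\frac{dy_t}{dt}=-\frac{\lambda(t)}2s_t(y_t),\qquad y_\tau=y,\qquad T_\lambda(y)=y_0.\tag{2}$$
It exists if $\lambda$ vanishes near zero, and for every integrable $\lambda$ if $X$ is a finite GMM with positive-definite covariances. The choice $\lambda\equiv1$ is the probability-flow ODE (Song et al., 2021b). Appendix C gives the variance-preserving form.

Write $W_2(Z,X)$ for the Wasserstein-2 distance between the laws of $Z$ and $X$, and put $c_*=W_2(m(Y),X)$. The least MSE of an estimator $Z$ with $W_2^2(Z,X)\le P$ is (Freirich et al., 2021)
$$D^\star(P)=\mathrm{MMSE}+(c_*-\sqrt P)_+^2 .$$
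Image decoders clip their outputs. We model this by the projection $\Pi_r$ onto the centered ball of radius $r$, and define
$$D_{\rm sched}(P)=\inf\Big\{\mathbb E\|X-\Pi_rT_\lambda(Y)\|^2:\ \lambda\in C_c^\infty((0,\tau)),\ r>0,\ W_2^2(\Pi_rT_\lambda(Y),X)\le P\Big\}.$$

The exact optimality results of Wang et al. (2025; 2026) and Zilberstein et al. (2026) for inference-time controls assume Gaussian laws. Anonymous (2027) reduces the error for mixtures empirically by combining two endpoints. We know of no published proof that score scaling approaches the whole optimal curve for a non-Gaussian source.

### 2.3 Centered Gaussian mixtures

A *centered GMM* has law $\sum_{k=1}^K\pi_k\mathcal N(0,\Sigma_k)$ with $\pi_k>0$, $\sum_k\pi_k=1$ and $\Sigma_k\succ0$. Such mixtures are standard priors for natural image patches (Zoran & Weiss, 2012).

### 2.4 Approximation by controlled flows

Lie brackets yield universal approximation for many control systems (Agrachev & Sarychev, 2020; Duan & Cai, 2023). Those systems have several vector fields that can be applied in any order. Zigzag sampling (Bai et al., 2024) gains related freedom by revisiting noise levels. Equation (2) offers one field at a time in a fixed order, so these approximation theorems do not apply.

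Our treatment of the linearized ODE adapts the argument of Jurdjevic & Kupka (1981) for bilinear systems with drift. Approximation by shears goes back to Andersén (1990). The new step is to control all Taylor coefficients at the mode, up to a radial factor, and to magnify them to the whole space.

## 3 Reconstruction under time-dependent score scaling

### 3.1 Optimality for symmetric sources

Suppose $X$ and $-X$ have the same law. Set
$$A_t=-\nabla^2\log p_t(0)=\frac{I_d}{t}-\frac{\mathbb E[XX^\top e^{-\|X\|^2/2t}]}{t^2\,\mathbb E[e^{-\|X\|^2/2t}]}.$$
We use two conditions.

**(U) Unimodality.** For all $t$ in some nonempty open interval $I_0\subset(0,\tau)$, the origin is the only critical point of $p_t$.

**(R) Rotation.** The matrices $A_t$, $t>0$, have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. For at least one $t$, the eigenvalue differences $\rho_i-\rho_j$ of $A_t$, over ordered pairs $i\ne j$, are pairwise distinct.

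**Theorem 1** (Optimality of scalar schedules)**.** *Let $d\ge3$. Let $X$ be centrally symmetric with finite second moment, and assume (U) and (R).*

*(a) For every odd Borel map $F:\mathbb R^d\to\mathbb R^d$ there are $\lambda_n\in C_c^\infty(I_0)$ with $T_{\lambda_n}(Y)\to F(Y)$ in probability.*

*(b) For every $P>0$,*
$$D_{\rm sched}(P)=D^\star(P).$$
*In particular, $\inf_{\lambda,r}\mathbb E\|\Pi_rT_\lambda(Y)-m(Y)\|^2=0$.*

Every $T_\lambda$ is odd, so (a) identifies all possible limits. The interval $I_0$ can be arbitrarily short. The limits include the optimal transport map from $Y$ to $X$, which the unscaled flow does not produce in general (Lavenant & Santambrogio, 2022).

The proof begins with a strong pulse of $\lambda$ that contracts a large ball toward the mode. There, only finitely many Taylor coefficients of the later flow matter. Rotation of the eigenvectors of $A_t$ gives exact control of the linear coefficient. An induction extends this to all orders, up to a radial factor that vanishes in the limit. A final negative pulse expands the ball again. The details are in Appendices B.1–B.5.

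### 3.2 Sources that satisfy the conditions

**Theorem 2** (Centered mixtures)**.** *Fix $d\ge3$ and $K\ge2$. On an open set of full Lebesgue measure of parameters $(\pi_k,\Sigma_k)_{k\le K}$, the centered GMM satisfies the hypotheses of Theorem 1 for every $\tau>0$ and every nonempty open interval $I_0\subset(0,\tau)$.*

Condition (U) also holds for every symmetric log-concave source, and for every symmetric source with $\|X\|^2\le B$ for a constant $B<\tau$. The proofs are in Appendix B.6.

Clipping does not rescue constant multipliers for these mixtures. Since $m(Y)$ is unbounded, convergence of clipped outputs to $m(Y)$ forces $T_{\lambda_n}(Y)\to m(Y)$ in probability. Theorem 1 of Anonymous (2027) excludes this for bounded constants $\lambda_n$. The pointwise estimate in the proof of their Lemma 24 excludes it for unbounded ones.

### 3.3 Deterministic DDIM

On a grid $0=\sigma_0<\dots<\sigma_N=\sqrt\tau$, DDIM (Song et al., 2021a) with schedule $\lambda$ is
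$$y_{i-1}=y_i+\lambda(\sigma_i^2)(\sigma_i-\sigma_{i-1})\,\sigma_i\,s_{\sigma_i^2}(y_i).$$

**Corollary 3** (Fine grids)**.** *Under the hypotheses of Theorem 1, fix $P>0$ and $\eta>0$. There are a schedule and a clipping radius for which, on every sufficiently fine grid, the clipped DDIM output $Z$ has $W_2^2(Z,X)\le P$ and MSE at most $D^\star(P)+\eta$.*

## 4 Errors that no schedule removes

In this section $r=\infty$, meaning no clipping, is allowed.

### 4.1 Scalar mixtures

**Theorem 4** (Lower bound over all schedules)**.** *Let $X\sim\pi\mathcal N(\mu_1,\sigma^2)+(1-\pi)\mathcal N(\mu_2,\sigma^2)$ on $\mathbb R$, with $\mu_1\neq\mu_2$, $\sigma>0$ and $0<\pi<1$. For every $\tau>0$,*
$$\inf_{\lambda\in L^1(0,\tau),\ r>0}\mathbb E|\Pi_rT_\lambda(Y)-m(Y)|^2>0 .$$

This family includes symmetric log-concave sources, so Theorem 1 is false for $d=1$. As in Anonymous (2027), we compare tails. Since the schedules are unbounded, we first eliminate $\lambda$ through an exact identity. It yields an inequality between two tail points that the posterior mean violates. The proof is in Appendix B.7.

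### 4.2 Commuting covariances

**Theorem 5** (Lower bound for observation-dependent schedules)**.** *Let $a,b>0$ be distinct, and let*
$$X\sim\tfrac12\mathcal N(0,\operatorname{diag}(a,b,a,b))+\tfrac12\mathcal N(0,\operatorname{diag}(b,a,a,b)).$$
*For every $\tau>0$ there is $c>0$ with $\mathbb E\|\Pi_rT_{\lambda_Y}(Y)-m(Y)\|^2\ge c$ for all $r$ and all measurable assignments $y\mapsto\lambda_y\in L^1(0,\tau)$.*

This source is symmetric and satisfies (U). Thus (R) cannot be dropped from Theorem 1, and Theorem 2 cannot hold for all centered GMMs. The proof, a conservation law, is in Appendix B.8.

## 5 Conclusion

For almost every centered GMM with $K\ge2$ in dimension at least three, the excess error of score scaling comes from holding the multiplier constant. Scalar schedules with output clipping approach every point of the optimal PD curve. For the mixtures of Section 4, a positive error remains under every schedule.

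## 6 Future Work and Limitations

Theorem 1 is an existence result for exact scores. Its schedules depend on the source and use large pulses of both signs. We do not bound their size, the number of DDIM steps, or the sensitivity to score error. We do not know whether nonnegative schedules can approach the optimal curve.

Clipping is used only to pass from convergence in probability to convergence in mean square. We have not proved part (b) without it. Dimension two remains open, as does the general asymmetric or multimodal case.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $\xi=\tau-t$, $f_\xi=s_{\tau-\xi}$ | Elapsed time and the score at that time |
| $e^{cf}$ | Flow of the vector field $f$ for time $c$ |
| $E_{ij}$ | Matrix unit |
| $k$-jet, linear part | Taylor polynomial of degree $k$ at $0$, derivative at $0$ |
| $\mathcal V_j$ | Homogeneous polynomial vector fields of degree $j$ |
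| radial field | Field $\phi(x)x$ with $\phi$ a scalar polynomial |
| $\Gamma_k$ ($k$ odd) | Lie group of $k$-jets of odd maps with linear part in $GL_d^+$ |
| $\mathcal R_k$ | Subgroup of jets $(1+\phi(x))x$ with $\phi$ even and $\phi(0)=0$ |
| $D_U(\ell)$ | $\operatorname{diag}(e^{-U\ell_1},\dots,e^{-U\ell_d})$ |

## B PROOFS

### B.1 Regularity and linearizing coordinates

**Lemma 6.** *The score is real analytic on $(0,\infty)\times\mathbb R^d$, and $\|s_t(y)\|\le(\|y\|+\mathbb E\|X\|)/t$. If $\mathbb EX=0$, every jet of $-ts_t$ converges to that of the identity as $t\to\infty$.*

*Proof.* The integral defining $p_t(y)$ is holomorphic near the real domain and positive on it. The weight $e^{-\|X-y\|^2/2t}$ decreases with $\|X-y\|$. Chebyshev's association inequality therefore gives $t\|s_t(y)\|\le\mathbb E\|X-y\|$. Finally,
$$z+ts_t(z)=\frac{\mathbb E[Xe^{(z\cdot X-\|X\|^2/2)/t}]}{\mathbb E[e^{(z\cdot X-\|X\|^2/2)/t}]}\longrightarrow\mathbb EX$$
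uniformly on the complex unit ball, by dominated convergence. Cauchy's estimates give convergence of the jets. □

In particular, all flows $e^{cs_t}$ are complete. Until the end of Appendix B.5, assume the hypotheses of Theorem 1.

**Lemma 7** (Choice of an interval)**.** *There are an open interval $I$ with $\tau-I\subset I_0$ and analytic maps $Q:I\to SO(d)$ and $\rho:I\to(0,\infty)^d$ with*
$$Q(\xi)A_{\tau-\xi}Q(\xi)^\top=\Lambda(\xi):=\operatorname{diag}\rho(\xi),$$
*such that the following hold on $I$.*

1. *The differences $\rho_i-\rho_j$, $i\neq j$, are pairwise distinct. Also $\rho_i\ne\alpha\cdot\rho$ for all $\alpha\in\mathbb N^d$ with $|\alpha|\ge2$.*
2. *Each entry of the antisymmetric matrix $\Omega=Q'Q^\top$ vanishes identically or nowhere. The graph whose edges are its nonzero entries is connected.*
3. *There are coordinate permutations $\varpi_1,\dots,\varpi_d$ such that the matrix with columns $\varpi_i\rho(\xi_i)$ has a bounded inverse, uniformly over $\xi_1,\dots,\xi_d\in I$.*
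4. *For each $\xi$ there is an odd diffeomorphism $H_\xi$ of $\mathbb R^d$ with linear part $Q(\xi)$ and $H_\xi\circ e^{cf_\xi}=e^{-c\Lambda(\xi)}H_\xi$ for all $c\in\mathbb R$.*

*Proof.* By Rellich's theorem (Kato, 1976, Section II.6), the eigenvalues of $A_t$ can be labeled analytically on $(0,\infty)$. Lemma 6 gives $t\rho_i\to1$, so no relation $\rho_i=0$ or $\rho_i=\alpha\cdot\rho$ with $|\alpha|\ge2$ holds identically. By (R), no coincidence of differences holds identically. Choose $t\in I_0$ outside the resulting countable exceptional set.

Since $p_t$ vanishes at infinity, (U) makes the origin its maximum. Hence all $\rho_i>0$. Only finitely many $\alpha$ are then relevant near $t$, so item 1 holds on an interval. The eigenvalues are simple there, which gives $Q$.

Shrink the interval to obtain the first part of item 2. Let $J$ be the coordinate projection onto a connected component of the graph. Then $(Q^\top JQ)'=Q^\top[J,\Omega]Q=0$. This constant projection commutes with $A_t$ on an interval, hence for all $t>0$. By (R), it is the identity.

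The permutations of a nonconstant vector with nonzero sum span $\mathbb R^d$. A further shrinking gives item 3.

Poincaré's theorem (Arnold, 1988, Chapter 5) states that an analytic field whose eigenvalues at a zero are negative and nonresonant is locally analytically conjugate to its linear part. Item 1 is this nonresonance condition. It also makes the conjugacy $H$ with linear part $Q(\xi)$ unique, so $H$ is odd.

Every forward trajectory of $f_\xi$ stays in a compact superlevel set of the density and converges to its only critical point. The formula $H_\xi(y)=e^{c\Lambda(\xi)}H(e^{cf_\xi}y)$, for large $c$, thus extends $H$ to a diffeomorphism of $\mathbb R^d$. □

### B.2 Pulse maps

For $a<b$ in $I$, let $\mathcal P(a,b)$ be the set of *pulse maps*
$$H_b\circ e^{c_nf_{\xi_n}}\circ\dots\circ e^{c_1f_{\xi_1}}\circ H_a^{-1},\qquad a\le\xi_1\le\dots\le\xi_n\le b,\quad c_i\in\mathbb R,\quad n\ge0.\tag{3}$$
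Then $\mathcal P(b,b')\circ\mathcal P(a,b)\subset\mathcal P(a,b')$. By Lemma 7(4), $\mathcal P(a,b)$ is closed under right composition with $e^{c\Lambda(a)}$ and left composition with $e^{c\Lambda(b)}$. We call these linear factors *pulses*.

We use a standard consequence of Pieri's rule. For $j\ge1$, the space $\mathcal V_j$ is the direct sum of the divergence-free fields and the radial fields. These are irreducible, nonisomorphic $\mathfrak{gl}_d$-modules. A submodule contained in neither is therefore all of $\mathcal V_j$.

**Lemma 8.** *For all odd $k$ and $a<b$ in $I$, the $k$-jets of $\mathcal P(a,b)$ contain a nonempty open subset of $\Gamma_k$.*

*Proof.* Let $\mathfrak g$ be the Lie algebra generated by the $k$-jets of $f_\xi$, $\xi\in I$. By analyticity, it contains the jet of $s_t$ for every $t>0$. By Lemma 6, it contains the field $x\mapsto x$. Bracketing with this field acts on $\mathcal V_j$ by the scalar $j-1$. So $\mathfrak g$ contains the homogeneous parts of its elements.

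*Degree one.* In the eigenbasis at a fixed $\xi$, the algebra contains $\Lambda$ and
$$Q(\partial_\xi A_{\tau-\xi})Q^\top=\Lambda'+[\Lambda,\Omega].$$
The eigenvalue differences are distinct, so polynomials in $\operatorname{ad}\Lambda$ extract $E_{ij}$ and $E_{ji}$ for each edge. These generate $\mathfrak{sl}_d$ because the graph is connected. Hence $\mathfrak{gl}_d\subset\mathfrak g$.

*Degree three,* when $k\ge3$. Let $\psi_t$ be the quartic Taylor term of $\log p_t$. The quadratic terms in $\partial_t\log p_t=\frac12(\Delta\log p_t+\|s_t\|^2)$ give
$$y^\top(\partial_tA_t+A_t^2)y=-\Delta\psi_t(y).$$
If $\nabla\psi_t$ is divergence-free, the right side vanishes. If it is radial, then $\psi_t$ is a multiple of $\|y\|^4$, and the right side is a multiple of $\|y\|^2$. In both cases $[A_t,\partial_tA_t]=0$. This is false on $\tau-I$, where $\Omega\ne0$. Thus $\mathcal V_3\subset\mathfrak g$.

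*Higher degrees.* For odd $j\ge3$, the bracket $[x_1^3e_2,\,x_2^je_2]=jx_1^3x_2^{j-1}e_2$ is neither radial nor divergence-free. By induction, $\mathfrak g$ is the Lie algebra of $\Gamma_k$.

The orbit theorem (Sussmann, 1973) now gives $\xi_1,\dots,\xi_n\in I$ for which the jet of $e^{c_nf_{\xi_n}}\circ\dots\circ e^{c_1f_{\xi_1}}$ has full rank in $(c_i)$ at some point. This jet is analytic on $\mathbb R^n\times I^n$, so full rank holds on a dense set. In particular, it holds at a point with $a<\xi_1<\dots<\xi_n<b$. □

### B.3 Exact control of the linear part

**Lemma 9.** *For all $a<b$ in $I$, every $L\in GL_d^+$ is the linear part of a map in $\mathcal P(a,b)$.*

*Proof.* Let $\mathcal L(a,b)$ be the closure in $GL_d^+$ of these linear parts. It contains $W_{b,a}=Q(b)Q(a)^\top$, the propagator of $W'=\Omega W$. Call a matrix $g$ *free* if
$$W_{b,\xi}\,g\,W_{\xi,a}\in\mathcal L(a,b)\quad\text{for all }a<b\text{ in }I\text{ and }\xi\in[a,b].$$
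Free matrices form a closed semigroup: split $[a,b]$ at an interior $\xi$, and treat the endpoints by continuity. A matrix is free if, for each $\xi$, it is a limit of elements of $\mathcal L(\xi,\xi+h)$ as $h\downarrow0$.

We show that $e^{\kappa E_{ij}}$ and $e^{\kappa E_{ji}}$ are free for every edge $\{i,j\}$ and every real $\kappa$. Treat the edges in decreasing order of $|\rho_i-\rho_j|$. This order is constant on $I$.

Let $\widetilde\Omega$ be $\Omega$ with the entries of the earlier edges set to zero, and let $\widetilde W$ be its propagator. Insert the free matrices of those edges between short steps of $W$. The Lie product formula gives $\widetilde W_{b,a}\in\mathcal L(a,b)$.

For the current edge, take $\delta=\rho_i(\xi)-\rho_j(\xi)>0$. Fix $\kappa>0$ and put $h=\kappa e^{-c\delta}$. As $c\to\infty$, uniformly for $\theta\in[0,1]$,
$$h\,e^{c\Lambda(\xi)}\widetilde\Omega(\xi+\theta h)e^{-c\Lambda(\xi)}\to\kappa\,\Omega_{ij}(\xi)E_{ij}.$$
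Also $c(\Lambda(\xi+h)-\Lambda(\xi))\to0$. Hence
$$e^{c\Lambda(\xi+h)}\widetilde W_{\xi+h,\xi}\,e^{-c\Lambda(\xi)}\to\exp(\kappa\Omega_{ij}E_{ij}).$$
Reversing both pulses gives $\exp(-\kappa\Omega_{ij}E_{ji})$, by antisymmetry.

Let $\omega$ be the constant sign of $\Omega_{ij}$. The set of $N$ with $e^{\kappa N}$ free for all $\kappa\ge0$ is a convex cone, by the product formula. It contains $\omega E_{ij}$ and $-\omega E_{ji}$. Their sum generates a periodic rotation, so the negative of the sum is also in the cone. Adding it to the two generators gives $\omega E_{ji}$ and $-\omega E_{ij}$. This completes the induction.

By connectedness, all of $SL_d$ is free. A pulse adjusts the determinant, so $\mathcal L(a,b)=GL_d^+$. Finally, split $[a,b]$ in two. The linear parts on the first half are dense, and those on the second half contain an open set by Lemma 8. The product of a nonempty open set and a dense set is the whole group. □

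### B.4 Exact control of higher jets

For odd $k$, consider the statement

**(C$_k$)** For all $a<b$ in $I$ and $g\in\Gamma_k$, some map in $\mathcal P(a,b)$ has its $k$-jet in $g\mathcal R_k$.

Lemma 9 is (C$_1$). Call a map *$k$-admissible* if its $k$-jet lies in $L\mathcal R_k$, where $L$ is its linear part. These maps are closed under composition, because linear maps normalize $\mathcal R_k$.

**Lemma 10** (Changing scales)**.** *Assume* (C$_k$). *Let $\ell,\ell'$ lie in an open convex set $O\subset\mathbb R^d$, and let $a<b$ in $I$. There are $k$-admissible pulse maps $G_i$, times $\xi_i$ and numbers $c_i$, all independent of $U$, such that*
$$Z_U=G_n\circ e^{-Uc_n\Lambda(\xi_n)}\circ G_{n-1}\circ\dots\circ e^{-Uc_1\Lambda(\xi_1)}\circ G_0\in\mathcal P(a,b)$$
*has the following property. In $Z_U\circ D_U(\ell)$, the linear part accumulated before each $G_i$ is $S_iD_U(\ell^i)$, with $S_i$ a fixed signed permutation matrix and $\ell^i\in O$ fixed. The total linear part is $D_U(\ell')$.*

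We call $Z_U$ a *walk* from $\ell$ to $\ell'$ in $O$.

*Proof.* Suppose the accumulated linear part is $SD_U(\tilde\ell)$. The pulse $e^{-Uc\Lambda(\xi)}$ adds to $\tilde\ell$ the vector $c\,\varpi\rho(\xi)$, where the permutation $\varpi$ is determined by $S$. By (C$_k$), the time between consecutive pulses can be filled by an admissible map that changes $S$ to any signed permutation matrix of determinant one. Every $\varpi$ is thus available.

Cut the segment from $\ell$ to $\ell'$ into $N$ equal steps. By Lemma 7(3), each step can be made exactly with $d$ pulses whose coefficients are $O(1/N)$. For large $N$, all intermediate vectors lie in $O$. The last map restores $S=I_d$. □

**Proposition 11.** (C$_k$) *holds for every odd $k$.*

*Proof.* Assume (C$_k$) and put $q=k+2$. Let $V$ be the quotient of $\mathcal V_q$ by the radial fields. It is an irreducible $GL_d^+$-module under $L^*v=L^{-1}v(L\,\cdot)$.

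For a $k$-admissible $G$ with linear part $L$, define its *defect* $\operatorname{def}(G)\in V$ as the class of the degree-$q$ term of $L^{-1}G$. Composing Taylor series gives
$$\operatorname{def}(G'\circ G)=\operatorname{def}(G)+L^*\operatorname{def}(G').\tag{4}$$
Pulses have zero defect. Call a $k$-admissible pulse map with linear part $I_d$ a *loop*. We show that loops on any interval have all possible defects.

*Step 1: the defects contain an open set.* Split the interval in two. By Lemma 8, the $q$-jets on the second half contain a neighborhood of some $g_0$. On the first half, choose $G$ with $k$-jet in $g_0^{-1}\mathcal R_k$. Follow it by maps with $q$-jet $g_0+v$, for small $v\in\mathcal V_q$. The results are loops whose defects fill an open set.

*Step 2: one coefficient can be magnified.* Let $w_0\in V$ be the class of $x_d^qe_1$. Radial fields do not contain this monomial, so its coefficient is well defined on $V$. Fix $a_1<a_2<a_3<a_4$. By Step 1, choose a loop $G^\sharp$ on $[a_2,a_3]$ whose defect has coefficient $\beta\neq0$ at this monomial.

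The operator $D_U(\ell)^*$ multiplies $x^\alpha e_i$ by $e^{U(\ell_i-\alpha\cdot\ell)}$. Its norm is therefore $O(e^{U\chi(\ell)})$, where
$$\chi(\ell)=\max_i\ell_i-q\min_i\ell_i .$$
The set $O=\{\chi<1\}$ is open, convex, and contains $0$. At $\ell^*=(1,\frac12,\dots,\frac12,0)$, the exponent $\ell^*_i-\alpha\cdot\ell^*$ equals $1$ for $x_d^qe_1$. It is at most $\frac12$ for every other monomial.

For small $\eta$,
$$\chi(\ell^*+\eta\rho)=1+\eta(\rho_1-q\rho_d).$$
By Lemma 7(1), $\rho_1-q\rho_d$ never vanishes on $I$. So we can fix $\eta$ with $\ell^*+\eta\rho(a_2)$ and $\ell^*+\eta\rho(a_3)$ in $O$. Perform, in order:

1. a walk in $O$ from $0$ to $\ell^*+\eta\rho(a_2)$, on $[a_1,a_2]$;
2. the pulse $e^{U\eta\Lambda(a_2)}$, the loop $G^\sharp$, and the pulse $e^{-U\eta\Lambda(a_3)}$;
3. a walk in $O$ from $\ell^*+\eta\rho(a_3)$ to $0$, on $[a_3,a_4]$.

The result is a loop. In (4), the finitely many maps in the walks contribute $o(e^U)$. The loop $G^\sharp$ is applied at accumulated linear part $D_U(\ell^*)$. The total defect is therefore $e^U(\beta w_0+o(1))$, and it is continuous in $U$.

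*Step 3: every defect occurs.* Precede the loop of Step 2 by a fixed admissible map with linear part $L$, and follow it by one with linear part $L^{-1}$. Its defect becomes $e^U(\beta L^*w_0+o(1))$.

The orbit of $w_0$ spans $V$. It is symmetric under negation, since $\operatorname{diag}(-1,-1,1,\dots,1)$ sends $w_0$ to $-w_0$. This is where we use $d\ge3$.

Choose a basis $w_1,\dots,w_n$ of $V$ in the orbit, and split the given interval into $2n$ parts. On these parts we have loops with continuous defect curves $\gamma_i^\pm(u)=\pm uw_i+o(u)$ as $u\to\infty$. Their concatenation has defect
$$\sum_i\big[\gamma_i^+(u(2+z_i))+\gamma_i^-(u(2-z_i))\big]=2u\sum_iz_iw_i+o(u),$$
uniformly in $z\in[-1,1]^n$. Given $v\in V$ and large $u$, the $i$th coordinate of this expression minus $v$ has the sign of $z_i$ on the faces $z_i=\pm1$. The Poincaré–Miranda theorem gives a point at which the defect equals $v$.

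*Step 4: the induction closes.* Let $g\in\Gamma_q$. On the second half of $[a,b]$, choose $G_2$ with $k$-jet in $g\mathcal R_k$. On the first half, choose a loop $G_1$ with defect $-\operatorname{def}(g^{-1}G_2)$. By (4), the $q$-jet of $g^{-1}G_2G_1$ lies in $\mathcal R_q$. This is (C$_q$). □

### B.5 Proofs of Theorem 1 and Corollary 3

Let $\mathcal S$ be the set of maps that are locally uniform limits of $\mathcal P(a,b)$ for every $a<b$ in $I$. It is closed under composition and locally uniform limits. A *shear* adds to one coordinate an odd function of the others.

**Lemma 12.** *$\mathcal S$ contains $GL_d^+$, all singular matrices, and all continuous shears.*

*Proof.* First let $g\in GL_d^+$ and $\ell=(1,\dots,1)$. Alternatively, let $g(x)=x+p(x_2,\dots,x_d)e_1$, with $p$ a homogeneous polynomial of odd degree $j$, and $\ell=(j,1,\dots,1)$. In both cases $g$ commutes with $D_U(\ell)$.

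Choose an odd $k$ so large that the open convex cone
$$O=\{\tilde\ell:\max_i\tilde\ell_i<(k+1)\min_i\tilde\ell_i\}\subset(0,\infty)^d$$
contains $\ell$, $\rho(a)$ and $\rho(b)$. Let $R$ be a smooth map with $k$-jet $(1+\phi(x))x$ in $\mathcal R_k$. Let $M=SD_U(\tilde\ell)$, with $S$ a signed permutation matrix and $\tilde\ell\in O$. Locally uniformly as $U\to\infty$,
$$M^{-1}R(Mx)=(1+\phi(Mx))x+O(\|M^{-1}\|\,\|M\|^{k+1})\longrightarrow x.\tag{5}$$

Split $[a,b]$ into three parts. Apply the pulse $e^{-U\Lambda(a)}$, then a walk in $O$ from $\rho(a)$ to $\ell$. On the middle part, apply a fixed pulse map with $k$-jet in $g\mathcal R_k$, given by Proposition 11. Then walk in $O$ from $\ell$ to $\rho(b)$, and apply the pulse $e^{U\Lambda(b)}$.

By (5), each map $G_i$ in the walks, with linear part $L_i$, satisfies $G_i\circ M=L_iM\circ(\mathrm{id}+o(1))$ at its accumulated linear part $M$. Likewise, the middle map composed with $D_U(\ell)$ equals $D_U(\ell)\circ(g+o(1))$. The last pulse cancels $D_U(\rho(b))$. So the whole composition converges locally uniformly to $g$.

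Singular matrices are limits of $GL_d^+$. Composition and conjugation by signed permutations give all polynomial shears. The Weierstrass theorem gives all continuous ones. □

**Lemma 13.** *For every probability measure $\nu$, every odd Borel map $F$ is a limit in $\nu$-measure of maps in $\mathcal S$.*

*Proof.* Let $\mathcal S^*$ consist of the Borel maps that are such limits for every $\nu$. It is closed under composition. Indeed, approximate the outer map under the image measure by a continuous map in $\mathcal S$, and then approximate the inner map. By Lusin's theorem and antisymmetrization, $\mathcal S^*$ contains all Borel shears. It also contains the maps that erase a coordinate. So we may overwrite any coordinate by an odd Borel function of the others.

We may assume that $F$ is continuous. Choose a cube $[-M,M]^d$ of measure close to one. Let $[x]$ denote rounding to a fine centered grid, with ties broken toward zero. On the cube, $F(x)$ is uniformly close to $\widehat F([x])$, where $\widehat F$ is odd. After a small odd perturbation, its first coordinate $\widehat F_1$ is injective on the finitely many grid points involved.

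Let $n$ be an odd, injective, integer-valued labeling of the rounded vectors $([x_i])_{i\ne2}$. Add $3Mn$ to $x_2$. The new $x_2$ determines $[x]$ through an odd Borel function. Overwrite $x_1$ by $\widehat F_1([x])$. Now $x_1$ determines $[x]$, so overwrite each other $x_i$ by $\widehat F_i([x])$. The resulting map is in $\mathcal S^*$ and equals $\widehat F([x])$ on the cube. □

*Proof of Theorem 1(a).* Fix $a<b$ in $I$. Apply Lemma 13 to $H_b\circ F\circ H_a^{-1}$ and the law of $H_a(Y)$. By (3) and continuity of $H_b^{-1}$, ordered products $e^{c_nf_{\xi_n}}\circ\dots\circ e^{c_1f_{\xi_1}}$ approximate $F$ in probability.

Merge factors with equal times. Let $\lambda$ be a sum of disjoint smooth bumps, each of one sign, with integral $2c_i$ near $t=\tau-\xi_i$. Reparameterize time on each bump by $\int\lambda/2$. Continuous dependence for ODEs shows that $T_\lambda$ converges locally uniformly to the product as the widths shrink. □

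*Proof of Theorem 1(b).* If $W_2^2(F(Y),X)\le P$, the triangle inequality gives $\|F(Y)-m(Y)\|_{L^2}\ge(c_*-\sqrt P)_+$. So $D_{\rm sched}\ge D^\star$ by (1).

By symmetry and (R), $X$ is not supported in a hyperplane, since its normal would be a common eigenvector of all $A_t$. Hence $\nabla m(y)=\operatorname{Cov}(X\mid Y=y)/\tau\succ0$, and $m(Y)$ has a density. Brenier's theorem (1991) gives a unique optimal transport map $\mathcal B$ from $m(Y)$ to $X$. Both laws are symmetric, so $\mathcal B$ can be taken odd.

Following Freirich et al. (2021), put $F_\theta=\theta m+(1-\theta)\mathcal B\circ m$ for $\theta\in[0,1]$. This map is odd, and
$$W_2(F_\theta(Y),X)\le\theta c_*,\qquad\mathbb E\|X-F_\theta(Y)\|^2=\mathrm{MMSE}+(1-\theta)^2c_*^2.$$
By part (a) and bounded convergence, $\Pi_rF_\theta(Y)$ is an $L^2$ limit of clipped endpoints. So is $F_\theta(Y)$, on letting $r\to\infty$. If $\theta c_*<\sqrt P$, close approximations satisfy the perception constraint strictly. The infimum of the displayed MSE over these $\theta$ is $D^\star(P)$. Taking $\theta=1$ gives the last assertion. □

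*Proof of Corollary 3.* The preceding proof gives $\lambda$ and $r$ for which both inequalities are strict. DDIM is Euler's method for (2) in the variable $\sigma=\sqrt t$. The field is smooth with linear growth, so the endpoints converge pointwise as the mesh tends to zero. After clipping, they converge in $L^2$. □

### B.6 Verification of the conditions

*Proof of Theorem 2.* For a centered GMM, $y\cdot\nabla p_t(y)<0$ when $y\ne0$. This gives (U). With $R_k=(\Sigma_k+tI_d)^{-1}$,
$$A_t=\frac{\sum_k\pi_k(\det R_k)^{1/2}R_k}{\sum_k\pi_k(\det R_k)^{1/2}}.$$
Write $A$ and $\dot A$ for $A_t$ and its derivative at $t=1$. Consider the matrices $(\operatorname{ad}A)^n\dot A$ for $1\le n\le d^2-d$. In an eigenbasis of $A$, their entries are $(\rho_i-\rho_j)^n\dot A_{ij}$.

By the Vandermonde determinant, they are independent exactly when the differences are pairwise distinct and every off-diagonal $\dot A_{ij}$ is nonzero. This implies (R), because a common invariant subspace is spanned by eigenvectors of $A$ and is invariant under $\dot A$. Their Gram determinant is analytic on the connected parameter set. It suffices to find one point where it is nonzero. By repeating components, we may take $K=2$.

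Choose $\Sigma_1$ diagonal so that the entries $r_i$ of $R_1$ have distinct differences at $t=1$. Take $\Sigma_2=aI_d+\mathbf 1\mathbf 1^\top$ and $\pi_2=\epsilon$. Then $A_t=R_1+\epsilon Z+O(\epsilon^2)$, where for $i\ne j$
$$Z_{ij}=-\frac{(\det R_2/\det R_1)^{1/2}}{(a+t)(a+d+t)} .$$
Since $\dot R_1=-R_1^2$,
$$[A,\dot A]_{ij}=\epsilon(r_i-r_j)Z_{ij}\big(\dot Z_{ij}/Z_{ij}+r_i+r_j\big)+O(\epsilon^2).$$
As $a\to\infty$, $\dot Z_{ij}/Z_{ij}\to\frac12\operatorname{tr}R_1>0$. Fix a large $a$, so that all these first-order terms are nonzero. Passing to the eigenbasis of $A$ changes the commutator by $O(\epsilon^2)$. The Gram determinant is therefore nonzero for small $\epsilon>0$. □

For a symmetric log-concave source, the critical points of $p_t$ form a convex set of maxima. A segment of maxima would extend to a line by analyticity, contradicting decay at infinity. If $\|X\|^2\le B$, then $\nabla^2\log p_t\preceq(B/t^2-1/t)I_d\prec0$ for $t>B$. So (U) holds in both cases.

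### B.7 Proof of Theorem 4

Suppose the infimum is zero. Since $m(Y)$ is unbounded, there are endpoints $T_n$ with $T_n(Y)\to m(Y)$ in probability. Each $T_n$ is increasing and $m$ is continuous, so the convergence is pointwise.

An affine change of coordinates makes the means $\pm1$, with the larger weight at $+1$. Let $h\ge0$ be half the log ratio of the weights. Put $v=\sigma^2+t\in[v_0,v_1]$ and $\alpha=v_0/v_1$. Then
$$g_v(x)=x-\tanh(x/v+h),\qquad\frac{dy_v}{dv}=\frac{\lambda}{2v}g_v(y_v),\qquad m(y)=\alpha y+(1-\alpha)\tanh(y/v_1+h).$$

*Trajectories stay to the right of the mode.* Let $z_v\in[0,1)$ be the largest zero of $g_v$. The function $\tanh(x/v+h)/x$ decreases strictly in $x>0$ and in $v$. Hence $z_v$ is continuous and nonincreasing. Also $0<g_v(x)\le x-z_v$ for $x>z_v$.

Suppose $y_{v_0}>1$, and let $v^*$ be the first time with $y_{v^*}=z_{v^*}$. Before that time,
$$|dy_v/dv|\le|\lambda|(y_v-z_{v^*})/(2v_0).$$
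Grönwall's inequality prevents $y_v-z_{v^*}$ from reaching zero. So $y_v>z_v$ throughout.

*Eliminating the schedule.* For $x>z_v$, define
$$\kappa_v(x)=\frac{\partial_vg_v(x)}{g_v(x)}=\frac{\operatorname{sech}^2(x/v+h)}{v^2\,\big(1-\tanh(x/v+h)/x\big)}.$$
It is positive and decreasing in $x$. With $J_v=\partial y_v/\partial y$, differentiation gives
$$\frac d{dv}\log\frac{J_v}{g_v(y_v)}=-\kappa_v(y_v).\tag{6}$$
Therefore, whenever $T_n(y)>1$,
$$K_n(y):=\log\frac{T_n'(y)\,g_{v_1}(y)}{g_{v_0}(T_n(y))}=\int_{v_0}^{v_1}\kappa_v(y_v)\,dv .\tag{7}$$
Define $K$ by the same logarithm with $m$ in place of $T_n$. Each $K_n$ is decreasing. For large $y<y'$,
$$\int_y^{y'}\frac{e^{K_n}}{g_{v_1}}=\int_{T_n(y)}^{T_n(y')}\frac{1}{g_{v_0}}\longrightarrow\int_y^{y'}\frac{e^{K}}{g_{v_1}} .$$
Monotonicity of $K_n$ and continuity of $K$ give $K_n(y)\to K(y)$ for all large $y$.

Put $w(v)=4e^{-2h}/v^2$ and $B=\int_{v_0}^{v_1}w(v)\,dv$. Expanding the hyperbolic tangent at $+\infty$ gives
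$$\kappa_v(x)\sim w(v)e^{-2x/v}\ \text{ uniformly in }v,\qquad K(y)\sim Be^{-2y/v_1}.\tag{8}$$
For the second formula, $\log(m'(y)/\alpha)\sim Be^{-2y/v_1}$, while $\alpha g_{v_1}(y)/g_{v_0}(m(y))=1+O(e^{-2y/v_1}/y)$.

*A two-point inequality.* Suppose $z_v<x<x'$ and $\int_x^{x'}1/g_v\le\log2$. Since $g_v'\le1$, we have $x'-x\le g_v(x)$. Thus
$$x'\le2x,\qquad x'\le2x-1+2e^{-2x/v},\qquad g_v(x')\le2g_v(x).$$
Fix $\eta>0$. By (8), there is $M$ such that
$$\kappa_v(x)^2\le(1+\eta)\,w(v)e^{-2/v}\kappa_v(x')\quad\text{if }x>M.$$
If $x\le M$, the definition of $\kappa_v$ gives $\kappa_v(x)\le C\kappa_v(x')$, with $C=2\cosh^2(2M/v_0+h)$.

Take $y$ large and $y'=2y-1-1/y$. Then
$$\int_{m(y)}^{m(y')}\frac1{g_{v_0}}=\log\Big(2-\frac1{y(y-1)}\Big)+O(e^{-2y/v_1})<\log2.$$
The same bound holds for $T_n$ when $n$ is large. By (6), the integral $\int_{y_v}^{y'_v}1/g_v$ decreases in $v$. So the two pointwise inequalities apply to $(y_v,y_v')$ at every $v$.

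Integrate using (7) and Cauchy–Schwarz, and let $n\to\infty$. With $B'=\int_{v_0}^{v_1}w(v)e^{-2/v}dv$, we obtain
$$K(y)\le CK(y')+\sqrt{(1+\eta)B'K(y')}.$$
Multiply by $e^{2y/v_1}$, and let $y\to\infty$ and then $\eta\downarrow0$. By (8), $B\le e^{2/v_1}B'$. But $e^{2/v_1-2/v}<1$ for $v<v_1$, so $e^{2/v_1}B'<B$. This is a contradiction. □

### B.8 Proof of Theorem 5

The score has coordinates $-u_i(t,y)y_i$, where $u_i$ is a posterior average of the two component precisions. Whatever the posterior weights are,
$$u_1+u_2=\frac1{a+t}+\frac1{b+t}=u_3+u_4 .$$
Every trajectory from $y$ therefore stays in the closed cone
$$C_y=\{z:z_1z_2y_3y_4=z_3z_4y_1y_2\}.$$
Clipping preserves this cone.

Let $w\in(0,1)$ be the posterior weight of the first component at $(\tau,y)$. Direct calculation gives
$$m_1m_2y_3y_4-m_3m_4y_1y_2=w(1-w)\Big(\frac a{a+\tau}-\frac b{b+\tau}\Big)^2y_1y_2y_3y_4 .$$
So $m(Y)\notin C_Y$ almost surely. Take $c=\mathbb E\operatorname{dist}(m(Y),C_Y)^2>0$. □

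## C EQUIVALENT NOISE PARAMETERIZATIONS

Consider a variance-preserving diffusion with signal coefficient $\bar\alpha$ and state $x$. The substitution $t=(1-\bar\alpha)/\bar\alpha$, $y=x/\sqrt{\bar\alpha}$ turns its score-scaled ODE into (2) and preserves the clean endpoint (Anonymous, 2027, Appendix C.2). The calculation is pointwise in time, so it also applies to time-dependent multipliers. All results above therefore hold in that parameterization.
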